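\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{On the Optimal Generalization Error of Transformers:\\ An Iterated-Logarithm Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax generalization error, under squared loss, of softmax Transformers of width $d$ with norm-bounded weights of rank $r$ and analytic activations such as GELU. For any fixed depth, number of heads and norm bound, the worst case over input distributions and sequence lengths is of order $(rd/n)\log(2+\log_d n)$ for every sample size $n\ge rd^2$. Least squares attains this rate without any identifiability assumption. The factor $\log n$ in covering number bounds therefore disappears when $n$ is polynomial in $d$, but an iterated logarithm survives in general. For one attention layer we find its exact constant: the risk is $(2+o(1))\sigma^2D\log\log n/n$, where $\sigma^2$ is the noise variance and $D$ is the dimension of the set of query--key matrices. Finally, we prove that the risk is $O(1/n)$ for every fixed sequence length. The iterated logarithm is thus the price of a length-independent guarantee.
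\end{abstract}

\section{Introduction}

A Transformer \cite{vaswani} applies one set of weights to sequences of every length, and these weights, or their updates during fine-tuning \cite{lora}, often have low rank. A theory of generalization for such models should say how many samples are needed as a function of the rank, and whether long inputs make learning harder.

For feed-forward networks, generalization is usually controlled through norms \cite{bft,grs} or ranks \cite{ledent} of the weight matrices. These arguments bound the size of the whole function class. The optimal rate of estimation is governed instead by its \emph{local} size, that is, by the number of balls of radius $\delta/2$ needed to cover a ball of radius $\delta$ \cite{lecam,yb}. For an identifiable, well-conditioned model, this number can be computed in parameter space. For a neural network it cannot, because distant weights may give almost the same function on the data.

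For Transformers, Edelman et al.\ \cite{edelman} proved a bound that is logarithmic in the sequence length, and Trauger and Tewari \cite{tt} removed the length. Truong \cite{truong} showed that linear maps given by $k\times d$ matrices of rank $r$ have metric entropy at most $r(d+k-r)\log(C/\eps)$. This yielded a bound on the generalization gap of one layer that depends on the rank, does not depend on the length, and decays as $1/\sqrt n$ with no factor $\log n$. Under squared loss, however, the excess risk can decay almost as $1/n$. At that rate the logarithm returns: the same entropy bound, inserted in an oracle inequality such as that of \cite{li}, gives $rd\log n/n$. We ask whether the \emph{optimal} rate can be both length-independent and free of logarithms.

Our contributions are the following.
\begin{itemize}
\item We bound the local covering numbers of Transformers of any depth, for arbitrary inputs of arbitrary length. The bound is $O(rd\log(2+\log_dn))$, where the volume argument gives $O(rd\log n)$ (Corollary~\ref{cor:local}).
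\item We prove that least squares has risk $O((rd/n)\log(2+\log_dn))$, and that no estimator does better when $n\ge rd^2$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound also covers low-rank fine-tuning and, with a different estimator, misspecified models.
\item For one layer with $H$ heads whose query--key matrices have rank at most $r$ and columns in a fixed subspace of dimension $k\le d-H$, we show that the minimax risk is
\[
(2+o(1))\,\sigma^2\,Hr(d+k-r)\,\frac{\log\log n}{n}
\]
(Theorem~\ref{thm:exact}). The entropy exponent of \cite{truong} is thus the exact coefficient of the risk.
\item We show that the risk is $O(1/n)$ whenever the sequence length is bounded (Theorem~\ref{thm:fixed}). As $n\to\infty$, a bound can therefore be length-independent or of order $1/n$, but not both.
\end{itemize}

Several recent papers study related questions. Sakai and Imaizumi \cite{sakai} give spectrum-adaptive bounds for deep Transformers. Kong et al.\ \cite{kong} use length-independent covering numbers for next-token prediction. Yang et al.\ \cite{ysl} show that the VC dimension grows logarithmically with the length. For low-rank adaptation, \cite{arunan} gives an upper bound of order $rd\log n/n$ under a quadratic growth condition on the risk in parameter space, together with a lower bound of order $rd/n$. We make no growth assumption. In statistics, non-identifiable models have been analyzed for a fixed distribution by resolution of singularities \cite{watanabe} and, for mixtures, by local entropy \cite{gvh}. Our bounds are uniform over distributions.

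The main idea is to use two kinds of covering argument one after the other, where \cite{truong} takes the better of two. A Gaussian argument shows that $O(rd)$ bits determine all the relevant attention scores and pre-activations up to an error $d^{-1/4}$. Given these bits, every nonlinearity can be replaced by a Taylor polynomial of degree about $\log_dn$. An algebraic argument then controls all finer scales at once. The lower bounds come from the fact that a sequence of $m$ tokens can make a head respond to just one of $m$ possible values of a weight.

\section{Background}

\subsection{Matrix norms}
We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector and for the operator norm of a matrix. The product $x^\top y$ is bilinear, also over $\mathbb C$. The \emph{direction} of $y\neq0$ is $y/\|y\|$. We put $[m]=\{1,\dots,m\}$. Throughout, $d\ge3$, $1\le r\le d$, $n\ge2$, and
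\[
\lambda=2+\log_dn .
\]

\subsection{Generalization and Minimax Risk}
For $T\in\mathbb N\cup\{\infty\}$, let $\calX_T$ be the set of finite sequences $X$ of length $|X|\le T$ whose tokens $x_t\in\R^d$ satisfy $\|x_t\|\le1$. We view $X$ as a matrix with one row per token. We observe
\[
Y_i=f^*(X_i)+\sigma\xi_i,\qquad i\in[n],
\]
where the $X_i$ are i.i.d.\ with an unknown law $P$, the $\xi_i$ are independent standard Gaussians, and $\sigma>0$. Put $\|g\|_P^2=\int g^2dP$ and $\|g\|_n^2=\frac1n\sum_ig(X_i)^2$. The generalization error (excess risk) of $\hat f$ is $\|\hat f-f^*\|_P^2$. The minimax risk of a class $\calF$ is
\[
\M_n(\calF,T)=\inf_{\hat f}\ \sup_{P\text{ on }\calX_T}\ \sup_{f^*\in\calF}\ \E\|\hat f-f^*\|_P^2 .
\]
Estimators may be randomized and need not belong to $\calF$.

\subsection{Covering Numbers}
Let $N_\infty(\calG,\eps)$ be the covering number of $\calG$ in the supremum norm over $\calX_\infty$. A set is $\eps$-separated if its points are at mutual distance at least $\eps$. We write $C_0$ for absolute constants, and we use two classical results.

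First, let $\calU\subset\R^n$ be a set of unit vectors with Euclidean covering numbers $N(\eps)$. Dudley's inequality and Gaussian concentration \cite{vershynin} give
\begin{equation}\label{eq:dudley}
\E\sup_{u\in\calU}(\xi^\top u)^2\le C_0\Big(1+\int_0^1\sqrt{\log N(\eps)}\,d\eps\Big)^2 .
\end{equation}
Second, by Warren's theorem \cite{warren}, $K\ge q$ polynomials of degree at most $m$ in $q$ real variables take at most $(4emK/q)^q$ sign vectors in $\{-1,1\}^K$.

\subsection{Self-Attention and Transformers}
We use heads of the form studied in \cite{edelman,tt,truong}, with residual connections and normalization. Fix $\gamma>0$ and put $\bar z=z/\sqrt{\gamma+z^\top z}$. Starting from $z_s=x_s$, block $\ell\in[L]$ updates all positions $s$ by
\begin{equation}\label{eq:block}
z_s\leftarrow z_s+\sum_{h=1}^HW_c^{\ell h}\,\phi_\ell\left(W_v^{\ell h}\,
\frac{\sum_{t\in S}\exp(\bar z_t^\top W_{QK}^{\ell h}\bar z_s)\,\bar z_t}{\sum_{t\in S}\exp(\bar z_t^\top W_{QK}^{\ell h}\bar z_s)}\right).
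\end{equation}
Here $S=S(\ell,s,|X|)$ is a prescribed nonempty set of positions. We assume that in the first block the last position attends to all positions, as it does under a full or causal mask. The output is $f(X)=w^\top z_{|X|}$.

Each $\phi_\ell:\R\to\R$ acts coordinatewise, satisfies $\phi_\ell(0)=0$, and extends holomorphically to the strip $|\mathrm{Im}\,z|<1$ with $|\phi_\ell'|\le L_\phi$ there. We also assume $\phi_1'(0)\ne0$. The identity, GELU, SiLU and $\tanh$ qualify, while ReLU does not. A block with the identity activation is a standard attention sublayer. A block with $S=\{s\}$ is a feed-forward sublayer of width $Hd$.

Let $B\ge1$. Each matrix in \eqref{eq:block} is a $d\times d$ matrix $W^0+\Delta$, where $W^0$ is frozen with $\|W^0\|\le B$, and $\Delta$ is trained subject to
\[
\operatorname{rank}\Delta\le r,\qquad \|\Delta\|\le B .
\]
The vector $w$ is trained subject to $\|w\|\le B$. We call the resulting class $\calF$. If all $W^0$ vanish, it is the class of rank-$r$ Transformers.

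Write $\Delta=U_1U_2^\top$ with $U_1,U_2\in\R^{d\times r}$ of norm at most $\sqrt B$. These factors and $w$ form a parameter $\theta$ in a compact convex set $\Theta\subset\R^p$, where $p=(6LHr+1)d$. For $\theta\in\mathbb C^p$, let $\|\theta\|_*$ be the largest norm of its $6LH+1$ blocks.

\emph{Convention.} The letter $C$ denotes a quantity bounded by a polynomial in $L,H,B$ whose coefficients depend only on $\gamma,L_\phi,\sigma$. The letter $c$ denotes a positive constant depending only on $\gamma,\phi_1,\sigma$. Both may change from line to line. Neither depends on $r,d,n$ or $T$.

\section{Rank-Dependent Covering Number Bounds for Polynomial and Holomorphic Classes}

\subsection{Covering Numbers of Polynomial Images}
We first bound the number of directions that a polynomial map can take.

\begin{lemma}\label{lem:poly}
Let $m\ge1$ and $0<\eps\le1$.
\begin{itemize}
\item[(a)] If $Q:\R^q\to\R^n$ is a polynomial map of degree at most $m$, then every $\eps$-separated set of directions of values of $Q$ has at most $(137m/\eps)^{2q}$ elements.
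\item[(b)] Suppose that $Q(\theta,v)=A(\theta)v$, where $v\in\R^{q'}$ and the entries of $A$ are polynomials of degree at most $m$ in $\theta\in\R^q$. Then such a set has at most $C_1m^q(\eps^{-1}\log 3m)^{C_1}$ elements, where $C_1$ depends only on $q$ and $q'$.
\end{itemize}
\end{lemma}

\begin{remark}
The entropy bound of Zhang and Kileel \cite{zk} for polynomial images contains a term of order $q\log n$, which is the logarithm we need to avoid. Random hyperplanes remove it, in the manner of Dudley's packing argument for VC classes (see \cite{vw}).
\end{remark}

\begin{proof}
Take $N$ such directions. A standard Gaussian vector has inner products of opposite signs with two of them with probability at least $\eps/\pi$. Let $K=q+\lceil2\pi\eps^{-1}\log N\rceil$. By a union bound, there are $g_1,\dots,g_K\in\R^n$ that give the $N$ directions distinct sign vectors in $\{-1,1\}^K$.

(a) Warren's theorem, applied to the polynomials $g_j^\top Q$, gives $N\le(4emK/q)^q$. With $x=q^{-1}\log N$ we have $K/q\le2\pi\eps^{-1}(1+x)\le4\pi\eps^{-1}e^{x/2}$. Hence $e^{x/2}\le16\pi em/\eps\le137m/\eps$.

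(b) Put $a_j(\theta)=g_j^\top A(\theta)$. If the sign vector $s$ occurs at $\theta$, then the polyhedron $\{v:s_ja_j(\theta)v\ge1\text{ for all }j\}$ is nonempty. Its point of least norm lies in the span of the active rows. It therefore equals $A_I^\top(A_IA_I^\top)^{-1}s_I$, where $A_I$ consists of at most $q'$ linearly independent rows $a_j(\theta)$, $j\in I$. Since $\det(A_IA_I^\top)>0$, the vector $s$ is a sign vector of the polynomials
\[
a_jA_I^\top\operatorname{adj}(A_IA_I^\top)s_I,\qquad j\in[K],
\]
which have degree at most $2q'm$ in $\theta$. There are at most $(2K+1)^{q'}$ pairs $(I,s_I)$, so $N\le(2K+1)^{q'}(8eq'mK/q)^q$. Part (a) with $q+q'$ variables gives $K\le C_1\eps^{-2}\log3m$, and the claim follows.
\end{proof}

Lemma~\ref{lem:poly} also applies to points in a ball. If $\|y\|,\|y'\|\le R$ and $u,u'$ are the directions of $(y,R)$ and $(y',R)$, then
\begin{equation}\label{eq:lift}
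\|y-y'\|\le4R\|u-u'\| .
\end{equation}
Indeed, $y/R$ is recovered from $u$ by dividing by its last coordinate, which is at least $1/\sqrt2$.

\subsection{Covering Numbers of Holomorphic Classes under Rank Constraints}
A volume argument needs about $rd\log d$ bits to determine a function of $\theta$ to accuracy $d^{-1/2}$. For holomorphic functions, $O(rd)$ bits are enough.

\begin{lemma}\label{lem:holo}
Let $F_1,\dots,F_M$ be holomorphic and bounded by $1$ on $\{\theta\in\mathbb C^p:\|\theta\|_*<1\}$, and real at real points. Then $\{\theta\in\R^p:\|\theta\|_*\le1/4\}$ is a union of at most $e^{Crd}$ sets on each of which every $F_j$ varies by at most $C\sqrt{\log(2M)/d}$.
\end{lemma}

\begin{remark}
The proof combines two known devices: imaginary Gaussian noise, which removes the bias of a plug-in estimate \cite{stefanski}, and the change of measure from the proof of the dual Sudakov inequality \cite[Section 3.3]{lt}.
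\end{remark}

\begin{proof}
Let $\Pi$ be the radial retraction of $\mathbb C^p$ onto $\{\|\theta\|_*\le1/2\}$. It is $2$-Lipschitz for $\|\cdot\|_*$. By Cauchy's estimate, $F_j$ is $2$-Lipschitz on that ball. Hence $F_j\circ\Pi$ is $4$-Lipschitz for $\|\cdot\|_*$, and so also for the Euclidean norm. Let $g,g'$ be independent $N(0,\tau^2I_p)$ vectors with $\tau=1/(32\sqrt d)$, and define the $4$-Lipschitz functions
\[
G_j(y)=\operatorname{Re}\,\E\,F_j(\Pi(y+\mathrm ig')),\qquad y\in\R^p .
\]

Put $\zeta=g+\mathrm ig'$ and $\mathcal E=\{\|\zeta\|_*\le1/4\}$. A standard Gaussian $d\times r$ matrix has norm above $4\sqrt d$ with probability at most $e^{-d}$, so $\Pb(\mathcal E^c)\le Ce^{-d}$. The law of $\zeta$ and the event $\mathcal E$ are invariant under $\zeta\mapsto e^{\mathrm i\alpha}\zeta$. For real $\theta$ with $\|\theta\|_*\le1/4$, the mean value property therefore gives $\E[F_j(\theta+\zeta)1_{\mathcal E}]=F_j(\theta)\Pb(\mathcal E)$. Thus
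\[
|\E G_j(\theta+g)-F_j(\theta)|\le Ce^{-d}.
\]
By Gaussian concentration and a union bound, there is $\eta=C\sqrt{\log(2M)/d}$ such that
\[
A_\theta=\{y:\max_j|G_j(y)-F_j(\theta)|\le\eta\}
\]
contains $\theta+g$ with probability at least $1/2$. The Cauchy--Schwarz inequality, applied to the likelihood ratio of $\theta+g$ with respect to $g$, gives
\[
\Pb(g\in A_\theta)\ge\tfrac14e^{-\|\theta\|^2/\tau^2}\ge e^{-Crd},
\]
because the Euclidean norm satisfies $\|\theta\|^2\le(6LH+1)r$. If $\max_j|F_j(\theta)-F_j(\theta')|>2\eta$, then $A_\theta$ and $A_{\theta'}$ are disjoint. A maximal set of points that are pairwise separated in this sense thus has at most $e^{Crd}$ elements. The balls of radius $2\eta$ around them, in the same pseudometric, are the required sets.
\end{proof}

\section{Softmax Sensitivity and Local Covering Numbers}

To apply these lemmas, we need to control complex perturbations of the weights uniformly in the sequence length. Divide the numerator and denominator in \eqref{eq:block} by $|S|$. Then $f_\theta(X)$ is computed in $s_0\le C$ stages. Each stage forms scalar or $d$-dimensional \emph{variables} from earlier ones by operations of three kinds:
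\begin{itemize}
\item[(i)] a sum, product or inner product of two variables, or multiplication by a weight matrix or by $w^\top$;
\item[(ii)] an arithmetic mean of any number of variables;
\item[(iii)] a \emph{gate}, which applies $e^x$, $1/x$ or $(\gamma+x)^{-1/2}$ to a scalar, or $\phi_\ell$ to a vector.
\end{itemize}
For $\theta\in\Theta$ we have $\|\bar z_s\|\le1$ and $\|z_s\|\le C$. The scores lie in $[-2B,2B]$ and the denominators in $[e^{-2B},e^{2B}]$. Hence all variables have norm at most $e^C$, and every gate is holomorphic, with derivative at most $e^C$, within distance $e^{-C}$ of any input that it receives. A mean moves by no more than its terms do, however many there are. So there is $\Lambda=e^C\ge2$ with the following property.
\begin{itemize}
\item[(S)] If the arguments of an operation and the blocks of $\theta$ are moved from their values at a point of $\Theta$ by complex perturbations of norm at most $\delta\le1/\Lambda$, then the operation remains holomorphic and its result moves by at most $\Lambda\delta$.
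\end{itemize}
Put $\rho=\Lambda^{-s_0}\ge e^{-C}$. By induction over the stages, for every $X\in\calX_\infty$ and $\theta_0\in\Theta$, every variable $u$ is holomorphic on $\{\theta\in\mathbb C^p:\|\theta-\theta_0\|_*<\rho\}$ and satisfies there
\begin{equation}\label{eq:sens}
\|u(\theta)-u(\theta_0)\|\le\|\theta-\theta_0\|_*/\rho .
\end{equation}
In particular, $u$ is $1/\rho$-Lipschitz on $\Theta$. The volume argument used in \cite{truong} then gives
\begin{equation}\label{eq:global}
\log N_\infty(\calF,\eps)\le Crd\log(2/\eps),\qquad0<\eps\le1 .
\end{equation}
The next result describes $\calF$ more precisely.

\begin{theorem}\label{thm:piece}
For any $X_1,\dots,X_n\in\calX_\infty$, the set $\Theta$ is a union of at most $e^{Crd}$ cells with the following property. For each cell there is a polynomial map $Q:\R^p\to\R^n$ of degree at most $\lambda^C$ such that
\[
\max_{i\in[n]}|f_\theta(X_i)-Q_i(\theta)|\le1/n\qquad\text{for all $\theta$ in the cell.}
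\]
\end{theorem}

\begin{remark}
If $n$ is polynomial in $d$, the degree is bounded independently of $n$, $d$, $r$ and the sequence length.
\end{remark}

\begin{proof}
Let $C_*$ be a constant of type $C$, to be chosen large.

\emph{Case 1: $d\le e^{C_*}$ or $\log(nd)\ge d^{1/4}$.} Cover $\Theta$ by $e^{Crd}$ balls of radius $\rho/2$ for $\|\cdot\|_*$, centered in $\Theta$. On each ball, \eqref{eq:sens} and Cauchy's estimate along complex lines bound the homogeneous Taylor term of degree $j\ge1$ of $f_\theta(X_i)$ by $2^{-j}$. So degree $\lceil\log_2n\rceil$ suffices. If $d\le e^{C_*}$, then $\log n\le C_*\lambda$. If $\log(nd)\ge d^{1/4}$, then $\log^2d\le64\log(nd)$, and hence $\lambda^2\ge\log^2(nd)/\log^2d\ge(\log n)/64$. In both situations the degree is at most $\lambda^C$.

\emph{Case 2: $d>e^{C_*}$ and $\log(nd)<d^{1/4}$.} Put $\eps=(2\Lambda)^{-s_0}/(nd)$. We proceed in three steps.

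First we sparsify the means. For each mean in the computation of each $f_\theta(X_i)$, there is a multiset of at most $(nd)^C$ of its terms whose average is within $\eps$ of the full mean for all $\theta\in\Theta$. To see this, sample terms independently. Apply Hoeffding's inequality, with deviation $\eps/(3\sqrt d)$, to each coordinate at each point of a $(\rho\eps/3)$-net of $\Theta$. The net has logarithmic size at most $Cp\log(nd)$, and \eqref{eq:sens} extends the estimate to all of $\Theta$. Fix these multisets. Call a variable \emph{relevant} if one of the $n$ outputs depends on it after all means have been sparsified. There are at most $(nd)^C$ relevant variables, since there are only $s_0$ stages.

Next we locate the inputs of the gates. Regard each coordinate of the input of each relevant gate, in the \emph{exact} computation, as a function $u_j(\theta)$. There are $M\le(nd)^C$ such functions. Cover $\Theta$ by $e^{Crd}$ balls of radius $\rho/4$. In the ball with center $\theta_0\in\Theta$, apply Lemma~\ref{lem:holo} to the functions $y\mapsto u_j(\theta_0+\rho y)-u_j(\theta_0)$. This splits $\Theta$ into $e^{Crd}$ cells on which every $u_j$ varies by at most
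\[
C\sqrt{\log(nd)/d}\le Cd^{-3/8}\le d^{-1/4},
\]
provided $C_*$ is large. We also take $C_*$ so large that $2\Lambda\le d^{1/8}$.

Finally, fix a cell and a point $\theta_1$ in it. In the sparsified computation, replace every gate, coordinate by coordinate, by its Taylor polynomial of degree $J\ge2$ about the exact input $u_j(\theta_1)$. Let $Q(\theta)$ be the vector of outputs. By (S) and Cauchy's estimate, the Taylor remainder within distance $2d^{-1/4}$ of the center is at most
\[
\sum_{l>J}(2\Lambda d^{-1/4})^l\le d^{-J/8}.
\]
Choose $J\le C\lambda$ with $d^{-J/8}\le\eps/\sqrt d$. Then $\deg Q\le2J^{s_0}\le\lambda^C$.

For $\theta$ in the cell, let $E_l$ be the largest distance between a relevant variable and its polynomial version after $l$ stages, so that $E_0=0$. Suppose $E_l\le1/(nd)$. Then (S) applies, and the input of each gate in the next stage is within $2d^{-1/4}$ of its Taylor center in every coordinate. Sparsifying a mean or truncating a gate adds an error of at most $\eps$. Hence $E_{l+1}\le\Lambda E_l+\eps$. By induction, $E_l\le(2\Lambda)^l\eps\le1/(nd)$ for all $l\le s_0$.
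\end{proof}

\begin{corollary}\label{cor:local}
Let $X_1,\dots,X_n\in\calX_\infty$, let $g$ be any function, and let $4/n\le\eps\le\delta$. If $N$ functions in $\{f\in\calF:\|f-g\|_n\le\delta\}$ are $\eps$-separated for $\|\cdot\|_n$, then
\[
\log N\le Crd\log(\lambda\delta/\eps).
\]
\end{corollary}

\begin{proof}
Within a cell, the corresponding values of $Q$ are $\eps/2$-separated and lie within $2\delta$ of $g$. Apply \eqref{eq:lift} and Lemma~\ref{lem:poly}(a), and sum over the cells.
\end{proof}

\section{Rank-Dependent Generalization Error Bounds}

\subsection{A Length-Independent Upper Bound}

\begin{theorem}\label{thm:upper}
For every $P$ on $\calX_\infty$ and every $f^*\in\calF$, a least squares estimator $\hat f$ over $\calF$ satisfies
\[
\E\|\hat f-f^*\|_P^2\le C\,\frac{rd}{n}\log(2+\log_dn).
\]
If instead the data are i.i.d.\ copies of an arbitrary pair $(X,Y)$ with $X\in\calX_\infty$ and $|Y|\le B$, then the star estimator $\hat f$ of \cite{audibert} satisfies the same bound on $\E(\hat f(X)-Y)^2-\min_{f\in\calF}\E(f(X)-Y)^2$.
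\end{theorem}

The proof uses the following comparison of norms. It involves the global entropy only through a convergent sum, so it costs no logarithm.

\begin{lemma}\label{lem:transfer}
Let $|g|\le b$ for all $g\in\calG$, let $0<\eta\le1/4$, and put $a_j=b2^{-j}$. Then
\[
\E\sup_{g\in\calG}\Big[(1-\eta)\|g\|_P^2-\frac{\|g\|_n^2}{(1-2\eta)^2}\Big]\le\frac1{\eta n}\sum_{j\ge0}a_j^2\log N_\infty(\calG,\eta a_{j+1}).
\]
\end{lemma}

\begin{proof}
Let $\psi_j(x)=\min(x^2,a_j^2)-\min(x^2,a_{j+1}^2)$, so that $\sum_j\psi_j(x)=\min(x^2,b^2)$. Let $g_j$ be nearest to $g$ in a minimal $\eta a_{j+1}$-cover, and put $u_j=|g_j|+\eta a_{j+1}$. Then $|g|\le u_j$ everywhere, and $|g|\ge(1-2\eta)u_j$ wherever $u_j>a_{j+1}$. Consequently
\[
g^2\le\sum_j\psi_j(u_j)\le g^2/(1-2\eta)^2 .
\]
Write $P_n$ for the empirical measure. If $0\le\psi\le a^2$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
\[
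\E\exp\big(n\eta a^{-2}[(1-\eta)P\psi-P_n\psi]\big)\le1 .
\]
So the expected maximum of $(1-\eta)P\psi-P_n\psi$ over $N$ such functions is at most $a^2\log N/(\eta n)$. Apply this to the functions $\psi_j(u_j)$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix the inputs, identify functions with vectors in $\R^n$, and let
\[
\calH=\{f_1-f_2+t(f_3-f_4):f_j\in\calF,\ 0\le t\le1\}.
\]
By Theorem~\ref{thm:piece}, each $h\in\calH$ is within $4/n$, in every coordinate, of a point $y$ in one of $e^{Crd}$ polynomial images of degree at most $\lambda^C$ in $4p+1$ variables. Let $\calU$ be the set of directions of these images and $Z=\sup_{u\in\calU}|\xi^\top u|$. Lemma~\ref{lem:poly}(a) and \eqref{eq:dudley} give $\E Z^2\le Crd\log\lambda$. For $\kappa>0$ we have $\|h\|^2\ge\|y\|^2/2-16/n$ and $\xi^\top y-\kappa\|y\|^2/2\le Z^2/(2\kappa)$. Therefore
\begin{equation}\label{eq:offset}
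\E\sup_{h\in\calH}\big(\xi^\top h-\kappa\|h\|^2\big)\le C(\kappa+\kappa^{-1})\,rd\log\lambda .
\end{equation}

The least squares error $h=\hat f-f^*$ satisfies $\|h\|^2\le2\sigma\xi^\top h$, and hence $\|h\|^2\le4\sigma\xi^\top h-\|h\|^2$. By \eqref{eq:offset}, $\E\|h\|_n^2\le Crd\log\lambda/n$. Apply Lemma~\ref{lem:transfer} to $\calF-f^*$ with $\eta=1/4$. Its right side is at most $Crd/n$ by \eqref{eq:global}. This proves the first claim.

For the second, Jensen's inequality conditional on the signs of the $\xi_i$ shows that \eqref{eq:offset} also holds for Rademacher $\xi$. By \cite[Theorem 3]{lrs}, if $Y$ and all $f\in\calF$ are bounded by $b$, then the expected excess risk of the star estimator is at most
\[
\frac{C_0b}{n}\,\E\sup_{h\in\calH}\Big(\xi^\top h-\frac{\|h\|^2}{C_0b}\Big)
\]
with Rademacher $\xi$. We may take $b=C$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
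Suppose that the frozen matrices vanish. For all $L,H\ge1$, $T\ge3$ and $n\ge rd^2$,
\[
\M_n(\calF,T)\ge c\,\frac{rd}n\log\min\{T,\,2+\log_dn\}.
\]
\end{theorem}

\begin{remark}
Theorems~\ref{thm:upper} and~\ref{thm:lower} match as soon as $T\ge2+\log_dn$. The condition $n\ge rd^2$ says that $rd/n$ is below $\sqrt{r/n}$, the scale of norm-based bounds.
\end{remark}

We reduce to many independent searches for one nonzero mean among $m$. For $m\ge2$ and $b>0$, let $R(m,b)$ be the Bayes risk, in squared Euclidean loss, of estimating the basis vector $e_J$ from $Z\sim N(be_J,I_m)$, where $J$ is uniform on $[m]$. It is positive and nonincreasing in $b$. The following fact is classical \cite{djhs}:
\begin{equation}\label{eq:R}
R\big(m,\sqrt{(2-\eta)\log m}\big)\to1\quad\text{as }m\to\infty,\qquad\text{for fixed }0<\eta<2.
\end{equation}
Indeed, $R=1-\E\pi_J$, where $\pi$ is the posterior, and $\pi_J\le\exp(b(Z_J-\max_{j\ne J}Z_j))\to0$ in probability. In particular $R_0=\inf_{m\ge2}R(m,\sqrt{\log m})>0$.

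\begin{lemma}\label{lem:needle}
Let $P$ be uniform on distinct inputs $X_{ij}$, $i\in[D]$, $j\in[m]$. For $\eta,b>0$ and $\omega\in[m]^D$, put
\[
g_\omega(X_{ij})=a\,1\{\omega_i=j\},\qquad a^2=\frac{\sigma^2b^2Dm}{(1+\eta)n}.
\]
If $\omega$ is uniform and $f^*=g_\omega$, then every estimator satisfies
\[
\E\|\hat f-g_\omega\|_P^2\ge\frac{a^2}m\Big(1-\frac{Dm^2}{\eta^2n}\Big)R(m,b).
\]
Moreover, projecting $\hat f$ onto the convex hull of the $g_\omega$ does not increase its loss and makes the loss at most $2a^2/m$.
\end{lemma}

\begin{proof}
The loss is $a^2/(Dm)$ times the sum over $i$ of the squared errors in estimating $e_{\omega_i}$. Given the inputs, these $D$ problems are independent. Fix $i$. By Chebyshev's inequality, with probability at least $1-Dm^2/(\eta^2n)$, no $X_{ij}$ is sampled more than $(1+\eta)n/(Dm)$ times. On that event the labels for problem $i$ can be simulated from one draw of $N(be_{\omega_i},I_m)$, so its Bayes risk is at least $R(m,b)$. The last statement holds because the hull has squared diameter $2a^2/m$ in $L^2(P)$.
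\end{proof}

Attention realizes the functions $g_\omega$ by interpolation. Let $0<\delta\le1$, and let $u_1,\dots,u_m$ be equally spaced from $-\delta$ to $\delta$. The numbers $e^{u_l/m}$ lie in $(0,2)$ and are $\delta/m^2$-separated. The coefficients $y_{jt}$ of their Lagrange polynomials therefore satisfy
\begin{equation}\label{eq:interp}
\sum_{t=0}^{m-1}y_{jt}\,e^{tu_l/m}=1\{l=j\},\qquad|y_{jt}|\le\Gamma:=(3m^2/\delta)^{m-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\M_n$ is nonincreasing in $n$, we may assume $n\ge32rd^2$. Put $\kappa=1/(2\sqrt{1+\gamma})$. Every vector of norm at most $2\kappa$ equals $\bar x$ for a parallel token $x$ with $\|x\|\le1$.

Split $[d-1]$ into a set $I_2$ of size $\min\{r,\lfloor(d-1)/2\rfloor\}$ and its complement $I_1$. Then $D=|I_1||I_2|$ lies between $rd/12$ and $rd$. Take $w=e_d$, and set all matrices to zero except those of the first head of the first block. There, let $W_c=W_v=e_de_d^\top$. Let $W_{QK}$ be supported on $I_1\times I_2$, with entry $u_{\omega_i}/\kappa^2$ in position $i=(\alpha,\beta)$. This matrix has rank at most $r$. For uniform $\omega$ its entries are independent, centered and bounded, so $\E\|W_{QK}\|\le C_0\delta\sqrt d/\kappa^2$ by \cite[Theorem 4.4.5]{vershynin}. Choose $\delta=c/\sqrt d$ so that $\|W_{QK}\|\le1$ except with probability $R_0/8$.

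Let $X_{ij}$ be the sequence of length $m+1$ whose normalized tokens are
\[
\kappa\Big(\frac tme_\alpha+\eps_jy_{jt}e_d\Big),\quad0\le t<m,\qquad\text{followed by }\kappa e_\beta,
\]
where $|\eps_j|\le1/\Gamma$. The scores of the last position are $tu_{\omega_i}/m$ for $0\le t<m$, and $0$ for itself. By \eqref{eq:interp}, the output is
\[
\phi_1\Big(\frac{\kappa\eps_j}{1+\sum_te^{tu_j/m}}\Big)\,1\{\omega_i=j\}.
\]
Since $\phi_1'(0)\neq0$, for any $0<a\le c/(m\Gamma)$ we can choose the $\eps_j$ so that the output is $g_\omega(X_{ij})$.

Apply Lemma~\ref{lem:needle} with $\eta=1/2$ and $b^2\le\log m$, assuming that
\begin{equation}\label{eq:cond}
m+1\le T,\qquad n\ge8Dm^2,\qquad a\le c/(m\Gamma).
\end{equation}
The projected estimator has average risk at least $R_0a^2/(2m)$. The values of $\omega$ with $\|W_{QK}\|>1$ contribute at most $R_0a^2/(4m)$. Hence $\M_n(\calF,T)\ge R_0\sigma^2Db^2/(6n)$.

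For $m=2$ we have $\Gamma=O(\sqrt d)$ and $a^2\le\sigma^2b^2/d$. So \eqref{eq:cond} holds when $b$ is a small constant. This proves the theorem when $\lambda$ is at most any given constant $\lambda_0$. For $\lambda>\lambda_0$, take $m=\min\{T-1,\lfloor\lambda^{1/3}\rfloor\}$ and $b^2=\log m$. The last two conditions in \eqref{eq:cond} then require only that $\log_dn$ exceed a constant times $m^2$. This is true if $\lambda_0$ is large in terms of $\gamma,\phi_1,\sigma$. Finally, $\log m\ge c\log\min\{T,\lambda\}$.
\end{proof}

\subsection{Single Layer Multiple Heads: The Exact Constant}
Fix a subspace $V\subset\R^d$ of dimension $k\ge r$. Let $\calA$ be the class of functions
\[
f(X)=\sum_{h=1}^Hv_h^\top X^\top\operatorname{softmax}\big(XW_hx_{|X|}\big)
\]
with $\|v_h\|\le B$, $\|W_h\|\le B$, $\operatorname{rank}W_h\le r$ and $\operatorname{col}(W_h)\subseteq V$. This combines the subspace and rank constraints of \cite{truong}.

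\begin{theorem}\label{thm:exact}
Suppose that $k\le d-H$ and $\log n\le T_n\le\infty$. As $n\to\infty$ with all other parameters fixed,
\[
\M_n(\calA,T_n)=(2+o(1))\,\sigma^2\,Hr(d+k-r)\,\frac{\log\log n}n .
\]
For the deep class, $\M_n(\calF,\infty)\le(6+o(1))\,\sigma^2LHr(2d-r)\log\log n/n$.
\end{theorem}

\begin{remark}
The constant does not depend on $B$, and the value vectors $v_h$ contribute nothing to it, although they are trained. The upper bound does not use $k\le d-H$. So for $V=\R^d$ and $r\le d-H$, the constant lies between $2\sigma^2Hr(2d-H-r)$ and $2\sigma^2Hr(2d-r)$.
\end{remark}

The proof is given in Appendix~\ref{app:exact}.

\subsection{Bounded Sequence Length}
The lower bounds use longer sequences as $n$ grows. Our last result shows that this is unavoidable.

\begin{theorem}\label{thm:fixed}
For every $T<\infty$ there is a finite constant $K_T$, depending on $T$, $\sigma$ and the class $\calF$, such that least squares satisfies
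\[
\E\|\hat f-f^*\|_P^2\le K_T/n
\]
for all $n$, all $P$ on $\calX_T$ and all $f^*\in\calF$. The same holds for $\calA$.
\end{theorem}

\begin{remark}
The proof, in Appendix~\ref{app:fixed}, applies to every regression function that is jointly real analytic near a compact set of parameters and inputs. For rank-$r$ Transformers, Theorem~\ref{thm:lower} shows that $K_T\ge c\,rd\log T$ when $T\ge3$.
\end{remark}

\section{Comparison with existing research results}
The bounds in \cite{edelman,tt,truong} concern the uniform generalization gap and decay as $n^{-1/2}$, up to logarithms. Faster rates for the excess risk follow from inequalities of the form
\[
\text{risk}\lesssim\eps+\frac1n\log N_\infty(\calF,\eps),
\]
as in \cite{li}. With \eqref{eq:global} and $n\ge rd^2$, the best choice of $\eps$ gives order $rd\log n/n$. A better global covering bound cannot remove the logarithm, because the entropy of a nontrivial connected class grows at least as $\log(1/\eps)$. Theorem~\ref{thm:upper} saves an unbounded factor, which is of order $\log n$ when $n$ is polynomial in $d$. Theorem~\ref{thm:lower} shows that the usual lower bound $rd/n$ is not tight in general either. Table~\ref{tab} summarizes the comparison.

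\begin{table}[ht]
\centering
\caption{Excess risk under squared loss, for fixed $L$, $H$ and $B$.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Regime & Global covering & This paper & Matching lower bound\\
\hline
Any length, $rd^2\le n\le d^{O(1)}$ & $rd\log n/n$ & $rd/n$ & up to constants\\
Any length, $n\ge rd^2$ & $rd\log n/n$ & $rd\log(2+\log_dn)/n$ & up to constants\\
Class $\calA$, any length, $n\to\infty$ & $O(\log n/n)$ & $2\sigma^2Hr(d+k-r)\log\log n/n$ & with the exact constant\\
Fixed length, $n\to\infty$ & $O(\log n/n)$ & $O(1/n)$ & in the order of $n$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined how the optimal generalization error of analytic Transformers depends on the rank, the width and the sample size when $n\ge rd^2$. The rate has no logarithmic factor in $n$ if either the sequence length or $\log_dn$ is bounded. If both are unrestricted, the factor is an iterated logarithm, and for one layer its coefficient is $2\sigma^2$ times the dimension of the query--key class. We have not determined the optimal polynomial dependence on $L,H,B$ at finite $n$, or whether $K_T$ is of order $\log T$. The estimators are not claimed to be computationally efficient.

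\appendices
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Put $D=Hr(d+k-r)$ and fix $0<\eta\le1/4$. In this appendix, implied constants may depend on $\eta$ and on all fixed parameters, but not on $n$, the inputs or the target. We let $\eta\to0$ at the end of each half. After a rotation, $V$ is spanned by $e_1,\dots,e_k$.

\subsection{Lower bound}
Let $m=\lfloor\log n/(\log\log n)^2\rfloor$, $\delta=1/(10d)$ and $b^2=(2-\eta)\log m$, and take $a$ from Lemma~\ref{lem:needle}. Then $\Gamma=n^{o(1)}$ and $a=n^{-1/2+o(1)}$.

Set $v_h=e_{k+h}$. Let the last $d-k$ rows of $W_h$ vanish, and let its first $k$ rows be
\[
\begin{pmatrix}A&E\\F&FA^{-1}E\end{pmatrix},\qquad A=\tfrac12I_r+A'.
\]
Over all heads, the blocks $A',E,F$ have $D$ entries. Index them by $i=(h,\alpha,\beta)$, where $(\alpha,\beta)$ is the position in $W_h$, and give entry $i$ the value $u_{\omega_i}$. Each of $A',E,F$ has norm at most $1/10$. So $W_h$ has rank $r$ and norm at most $1$. Call the resulting function $f_\omega\in\calA$.

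Put $s_i=\frac121\{\alpha=\beta\}$, so that $(W_h)_{\alpha\beta}=s_i+u_{\omega_i}$. Put $Z_{ij}=\sum_{t=0}^{m-1}e^{t(s_i+u_j)/m}\in[m/e,em]$. Let $X_{ij}$ consist of the tokens
\[
\frac tme_\alpha+aZ_{ij}\,y_{jt}\,e^{-ts_i/m}\,e_{k+h},\quad0\le t<m,\qquad\text{followed by }-e_\beta\text{ and }e_\beta .
\]
For large $n$ these have norm at most $1$, and $m+2\le T_n$. The last two tokens add nothing to the numerator of any head: if $\beta\le k$ their values vanish, and if $\beta>k$ their scores vanish and their values cancel. The other tokens have value zero in all heads except $h$. Thus \eqref{eq:interp} gives
\[
f_\omega(X_{ij})=\frac{aZ_{ij}\,1\{\omega_i=j\}}{Z_{ij}+2\cosh((W_h)_{\beta\beta})}=(1+O(1/m))\,g_\omega(X_{ij}).
\]
Hence $n\|f_\omega-g_\omega\|_P^2=O(m^{-2}\log m)\to0$, uniformly in $\omega$. By Pinsker's inequality, the laws of the data under $f_\omega$ and $g_\omega$ are at total variation distance $o(1)$.

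Apply Lemma~\ref{lem:needle} to the projection of an estimator $\hat f$. Its loss is at most $2a^2/m$, so changing the law of the data changes its risk by $o(a^2/m)$. Together with \eqref{eq:R}, this gives $\E\|\hat f-g_\omega\|_P^2\ge(1-o(1))a^2/m$ when $\omega$ is uniform and the data come from $f_\omega$. Since $\|f_\omega-g_\omega\|_P^2=o(a^2/m)$, the triangle inequality yields
\[
\M_n(\calA,T_n)\ge(1-o(1))\frac{a^2}m=(1-o(1))\,\frac{2-\eta}{1+\eta}\cdot\frac{\sigma^2D\log\log n}n .
\]

\subsection{Upper bound}
\emph{Entropy.} Write $f(X)=v^\top\Psi(W,X)$, where $v=(v_h)$ and $W=(W_h)$. The induction leading to \eqref{eq:sens}, with the matrices themselves as parameters, shows that $\Psi(\cdot,X)$ is holomorphic and bounded on a fixed complex neighborhood of the admissible $W$, uniformly in $X$. So $O(1)$ balls cover the admissible $W$, and on each of them the Taylor polynomial of degree $J$ has error $O(2^{-J})$ for all $X$. This has two consequences.

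First, the Taylor coefficients are bounded functions of $X$ and span a space of dimension $J^{O(1)}$. The convex hull of $\calA$ lies within $O(2^{-J})$ of that space. The volume bound gives
\begin{equation}\label{eq:conv}
\log N_\infty(\operatorname{conv}\calA,\eps)=O\big(\log^{O(1)}(3/\eps)\big),\qquad 0<\eps\le1.
\end{equation}

Second, up to a permutation of its rows, a $k\times d$ matrix of rank at most $r$ has the form $\binom{I_r}{F}G$ with $F\in\R^{(k-r)\times r}$ and $G\in\R^{r\times d}$. This is a quadratic function of $r(d+k-r)$ variables. Fix the inputs and let $\mathcal K=\{(f(X_i))_{i}:f\in\calA\}\subset\R^n$. Then $\mathcal K$ lies within $1/n$, in every coordinate, of a union of $O(1)$ sets $\{A(\theta)v:\theta\in\R^D,\ v\in\R^{Hd}\}$, where $A$ has degree $O(\log n)$. Given a ball with center $y$ and radius $R\ge1$, apply Lemma~\ref{lem:poly}(b) and \eqref{eq:lift} to the map $(\theta,v,v_0)\mapsto(A(\theta)v-v_0y,\,2Rv_0)$. For large $n$, any $1$-separated subset of $\mathcal K$ has at most
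\begin{equation}\label{eq:count}
(\log n)^D(R\log\log n)^{O(1)}
\end{equation}
points in the ball.

\emph{The estimator.} We use a localized, continuous-time form of the progressive mixture of \cite{yb}. Write the labels as $Y=\mu+\sigma\xi$ with $\mu\in\mathcal K$. Adding $\sigma$ times an independent Brownian bridge to $sY$ produces a process $Y(s)=s\mu+\sigma G_s$, $0\le s\le1$, where $G$ is a standard Brownian motion in $\R^n$.

Let $\mu_0$ be a point of $\mathcal K$ nearest to $Y(\eta)/\eta$. This is a least squares estimator at noise level $\sigma/\sqrt\eta$. The proof of \eqref{eq:offset}, applied to the polynomial images above, gives $\E\|\mu_0-\mu\|^2=O(\log\log n)$.

Let $\mathcal N$ be a maximal $1$-separated subset of $\mathcal K$, and give it the prior $\pi(\nu)\propto e^{-\|\nu-\mu_0\|}$. Let $\hat\mu_s$ be the posterior mean based on the increment $Y(\eta+s)-Y(\eta)$, and set
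\[
\hat\mu=\frac1{1-\eta}\int_0^{1-\eta}\hat\mu_s\,ds .
\]
Represent each $\nu\in\mathcal N$ by a function in $\calA$. The same mixture of these functions defines $\hat f\in\operatorname{conv}\calA$.

\emph{Its risk.} Fix $\nu^*\in\mathcal N$ with $\|\nu^*-\mu\|\le1$. Summing \eqref{eq:count} over balls of integer radius gives $\sum_\nu e^{-\|\nu-\mu_0\|}\le(\log n)^{D+o(1)}$. Hence
\[
\E\log\frac1{\pi(\nu^*)}\le1+\E\|\mu-\mu_0\|+(D+o(1))\log\log n=(D+o(1))\log\log n .
\]
The process $G'_s=G_{\eta+s}-G_\eta$ is independent of $\pi$. The posterior weights are proportional to the terms of
\[
Z_s=\sum_{\nu\in\mathcal N}\pi(\nu)\exp\Big(\frac{(\nu-\mu)^\top G'_s}\sigma-\frac{s\|\nu-\mu\|^2}{2\sigma^2}\Big).
\]
By It\^o's formula,
\[
d\log Z_s=\sigma^{-1}(\hat\mu_s-\mu)^\top dG'_s-\tfrac12\sigma^{-2}\|\hat\mu_s-\mu\|^2ds .
\]
Take expectations and bound $Z_{1-\eta}$ below by its term $\nu^*$. This gives
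\[
\int_0^{1-\eta}\E\|\hat\mu_s-\mu\|^2ds=-2\sigma^2\E\log Z_{1-\eta}\le2\sigma^2\E\log\frac1{\pi(\nu^*)}+1 .
\]
By Jensen's inequality, $n\E\|\hat f-f^*\|_n^2\le(2\sigma^2D+o(1))(1-\eta)^{-1}\log\log n$, uniformly in the inputs. Apply Lemma~\ref{lem:transfer} to $\operatorname{conv}\calA-f^*$. By \eqref{eq:conv} its right side is $O(1/n)$, so
\[
\M_n(\calA,\infty)\le\frac{2\sigma^2D+o(1)}{(1-\eta)^2(1-2\eta)^2}\cdot\frac{\log\log n}n .
\]
For $\calF$, the same proof applies with $w$ in place of $v$ and the $3LH$ updates $\Delta$ in place of $W$. In that case $D=3LHr(2d-r)$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
The lower bounds rest on functions whose values on suitable inputs form a large identity matrix. We show that an analytic model with finite-dimensional inputs has no such matrices, even approximately and after rescaling.

Consider maps from a neighborhood of $0\in\R^k$ to $\R^q$, where $k$ is now any nonnegative integer. Call a set of such maps an \emph{analytic family} if it is contained in a finite union of sets
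\[
\{tF(\mu,\cdot):t\in\R,\ \mu\in M\},
\]
where $M$ is a compact subset of a Euclidean space and $F$ is real analytic near $M\times\{0\}$. Tuples of a fixed number of members again form an analytic family, since the ratios of the scalars to the largest one can be added to $\mu$. The same is then true of their sums and determinants.

\begin{lemma}\label{lem:identity}
For every analytic family $\calV$ there are an open ball $U$ about $0$, an integer $K$ and $\eps>0$ such that no $v_1,\dots,v_K\in\calV$, $x_1,\dots,x_K\in U$ and $w_1,\dots,w_K\in\R^q$ satisfy
\begin{equation}\label{eq:id}
|w_j^\top v_i(x_j)-1\{i=j\}|<\eps\qquad\text{for all }i,j\in[K].
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$, for all $q$ at once. For $k=0$ the matrix $(w_j^\top v_i)$ has rank at most $q$, so $K=q+1$ and $\eps=1/K$ work. Let $k\ge1$. Enlarge $\calV$ so that it is closed under adding constant vectors. Let $\mathcal D$ be the scalar analytic family of determinants of $q$ members of $\calV$.

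\emph{Normalization.} We claim that every member of $\mathcal D$ can be written as $tE_\mu$, where the $E_\mu$ come from finitely many analytic functions with compact parameter sets and \emph{no $E_\mu$ vanishes identically}. This device is due to Denef and van den Dries \cite{dvdd}.

Expand a defining function of $\mathcal D$ near $(\mu_0,0)$ as $F=\sum_\alpha a_\alpha(\mu)x^\alpha$. Rings of convergent power series are Noetherian. So for some $N$ the germs $a_\alpha$ with $|\alpha|\le N$ generate an ideal containing all the others. Let $I$ be the ideal generated by the $a_\alpha x^\beta$ with $|\alpha|\le N$ and $|\beta|=N+1$. The tail $\sum_{|\alpha|>N}a_\alpha x^\alpha$ lies in $I+(x)^s$ for every $s$. By Krull's intersection theorem it lies in $I$. Hence
\[
F(\mu,x)=\sum_{|\alpha|\le N}a_\alpha(\mu)\big(x^\alpha+u_\alpha(\mu,x)\big),
\]
where the $u_\alpha$ are analytic and vanish to order at least $N+1$ in $x$. For $\mu$ in a closed ball about $\mu_0$, the function $F(\mu,\cdot)$ is therefore a multiple of $\sum_\alpha b_\alpha(x^\alpha+u_\alpha(\mu,x))$ for a unit vector $b$. This sum is not identically zero, and $(\mu,b)$ ranges over a compact set. Finitely many such balls cover the parameter set, which proves the claim. Write $M$ for the disjoint union of the new parameter sets.

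\emph{Division.} For $\mu_0\in M$, choose linear coordinates $x=(x',y)\in\R^{k-1}\times\R$ in which $E_{\mu_0}(0,y)$ vanishes to a finite order $m$ at $y=0$. For each $\mu_0'\in M$, the Weierstrass division theorem in the variables $(\mu,\mu',x)$ gives
\begin{equation}\label{eq:div}
E_{\mu'}(x)=Q_{\mu\mu'}(x)E_\mu(x)+\sum_{s=0}^{m}R_{\mu\mu's}(x')\,y^s
\end{equation}
near $(\mu_0,\mu_0',0)$, with $Q$ and $R$ analytic in all variables. Use compactness, first in $\mu_0'$ and then in $\mu_0$. We obtain finitely many pieces covering $M$, each with its own coordinates and order $m$, such that \eqref{eq:div} holds on a fixed ball for all $\mu$ in the piece and all $\mu'\in M$. On that ball $|Q_{\mu\mu'}|\le Q_0$ for a constant $Q_0$. For each piece, the multiples of the functions $R_{\mu\mu's}$ form an analytic family in $k-1$ variables.

For each piece, apply the induction hypothesis to $q(m+1)$-tuples from that family. Let $K'$ be the largest of the resulting integers and $\eps'$ the smallest tolerance. Choose $U$ so small that all the identities above hold on it and its projections lie in the resulting balls. Set $K=q+K'$ and $\eps=\eps'/(1+qQ_0)$.

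\emph{Elimination.} Suppose that \eqref{eq:id} holds. The inequalities are strict, so we may add small constants to $v_1,\dots,v_q$ to make their determinant not identically zero. Write the determinant of each set of $q$ of the $v_i$ in the form $tE_\mu$. After relabeling, $\det(v_1,\dots,v_q)=tE_\mu$ has the largest $|t|$, which is positive. Move the $x_j$ slightly so that $E_\mu(x_j)\ne0$. By Cramer's rule,
\[
v_i(x_j)=\sum_{l=1}^qt_{il}\frac{E_{\mu_{il}}(x_j)}{E_\mu(x_j)}\,v_l(x_j),\qquad|t_{il}|\le1 .
\]
Put $A_{ij}=w_j^\top v_i(x_j)$ and insert \eqref{eq:div}, in the coordinates of a piece containing $\mu$:
\[
A_{ij}=\sum_{l=1}^qt_{il}Q_{\mu\mu_{il}}(x_j)A_{lj}+\sum_{l=1}^q\sum_{s=0}^m\big[t_{il}R_{\mu\mu_{il}s}(x_j')\big]\cdot\frac{y_j^sA_{lj}}{E_\mu(x_j)} .
\]
For $j>q$ the first sum is at most $qQ_0\eps$ in absolute value. The second has the form $\tilde w_j^\top\tilde v_i(x_j')$, where $\tilde v_i$ is the tuple of bracketed functions and $\tilde w_j$ does not depend on $i$. The indices $i,j>q$ thus give a configuration of size $K'$ and tolerance $\eps'$ in $k-1$ variables. This contradicts the induction hypothesis.
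\end{proof}

We now prove the theorem. For each length, $f_\theta(X)$ is jointly real analytic in $(\theta,X)$. So $\calG=\{t(f_\theta-f_{\theta'}):t\in\R,\ \theta,\theta'\in\Theta\}$ is a scalar analytic family near every input. The set $\calX_T$ is a finite union of compact sets, so finitely many of the balls from Lemma~\ref{lem:identity} cover it. By the pigeonhole principle, there are $K$ and $\eps>0$ for which \eqref{eq:id} is impossible with $v_i\in\calG$ and inputs anywhere in $\calX_T$.

Fix $X_1,\dots,X_n\in\calX_T$, and let $\calU$ be the set of unit vectors of the form $(g(X_i))_i$ with $g\in\calG$. We may assume that $\calU$ is nonempty, since otherwise the error on the sample is zero. Following \cite{ls}, define the sensitivities $s_j=\sup_{u\in\calU}u_j^2$ and their sum $\Sigma$. We claim that
\begin{equation}\label{eq:sensitivity}
\Sigma\le2K^2/\eps^2 .
\end{equation}
For each $j$ with $s_j>0$, choose $u^j\in\calU$ with $(u^j_j)^2\ge s_j/2$. Draw $j_1,\dots,j_K$ independently with probabilities $s_j/\Sigma$, and put $A_{ab}=u^{j_a}_{j_b}/u^{j_b}_{j_b}$. This matrix has the form in \eqref{eq:id} and has unit diagonal. For $a\ne b$,
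\[
\E[A_{ab}^2\mid j_a]\le\sum_{j:s_j>0}\frac{s_j}\Sigma\cdot\frac{2(u^{j_a}_j)^2}{s_j}\le\frac2\Sigma .
\]
Some off-diagonal entry is always at least $\eps$ in absolute value. Hence $\eps^2\le2K^2/\Sigma$, which is \eqref{eq:sensitivity}.

The class $\calG$ is definable in the real field with restricted analytic functions, which is o-minimal \cite{dvdd}. It is therefore a VC-subgraph class \cite{laskowski}. By \cite[Theorem 2.6.7]{vw}, any subclass with envelope $G$ has $L^2$ covering number at most $(C_1/\delta)^{C_1}$ at radius $\delta\|G\|_{L^2}$, for $0<\delta<1$ and every probability measure. Here $C_1$ depends only on the VC index. The set $\calU$ has envelope $(\sqrt{s_j})_j$, of Euclidean norm $\sqrt\Sigma$. By \eqref{eq:dudley} and \eqref{eq:sensitivity}, $Z=\sup_{u\in\calU}|\xi^\top u|$ has $\E Z^2$ bounded independently of $n$ and of the inputs.

The least squares error $h$, viewed as a vector in $\R^n$, satisfies $\|h\|^2\le2\sigma\xi^\top h\le2\sigma Z\|h\|$. Hence $\E\|h\|_n^2\le4\sigma^2\E Z^2/n$. Lemma~\ref{lem:transfer} and \eqref{eq:global} complete the proof. The argument for $\calA$ is the same, after factoring each $W_h$. \qed

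\end{document}
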